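\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks]{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\title{Optimal dimension reduction for stochastic localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their analysis of hit-and-run, Chen and Eldan reorder the stochastic localization process so that the mass of one set stays frozen until a single direction is left. We ask how many dimensions are needed to reproduce exactly the joint moments of order $m$ of the localized masses of $k$ sets. For strongly logconcave measures, every fixed $m\ge2$ and every localization time, the answer is of order $k^m$. The lower bound is attained by a partition of Gaussian space, and it holds against all strongly logconcave measures and all partitions in lower dimension. As a consequence, exact noninteractive simulation of $k$-valued outputs from correlated Gaussians can require $(1/9-o(1))k^2$ samples. Thus the upper bound $k^2-1$ of Heilman and Tarter has the optimal order. The proof reads a rigid configuration of unit vectors off the probabilities of rare outputs.
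\end{abstract}

\section{Introduction}
Stochastic localization~\cite{Eld13} writes a probability measure $\mu$ on $\R^n$ as the average of a random measure $\mu_T$, which is $\mu$ multiplied by a Gaussian factor of variance $1/T$. Its applications to isoperimetry and to sampling depend on what happens to the mass $\mu_T(E)$ of a fixed set. For instance, $\E[\mu_T(E)\mu_T(E')]$ is the stationary flow from $E$ to $E'$ of the Markov chain associated with the localization~\cite{CE22a}.

To study $\mu_T(E)$, Chen and Eldan~\cite{CE22b} introduced a process with three stages. The first stage makes the measure strongly logconcave. The second keeps the mass of $E$ frozen while it completes the localization in all directions but one. The third localizes the last direction. They show that this reordering does not affect the law of $\mu_T$, so that after the first stage they face a problem on the real line.

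How many dimensions must remain when there are $k$ sets? The same device freezes the masses of a partition $E_1,\dots,E_k$ and leaves $k-1$ directions. However, the matrix of flows $\E[\mu_T(E_a)\mu_T(E_b)]$ is then only an \emph{average} of matrices that come from $(k-1)$-dimensional problems. We ask for the dimension of a single problem that has exactly the same matrix. One may expect it to be linear in $k$. This is so in the Gaussian case for the partitions of given masses that maximize the trace of the matrix~\cite{HT21}. In general the answer is quadratic.

\begin{theorem}[main theorem, informal]
Fix $T>0$. For a $1$-strongly logconcave measure in any dimension and a partition into $k$ sets, the matrix $\big(\E[\mu_T(E_a)\mu_T(E_b)]\big)_{a,b}$ is also produced by a $1$-strongly logconcave measure and a fractional partition in dimension $k(k+1)/2-1$. For some partition of Gaussian space, it cannot be produced in this way in dimension below $(1/36-o(1))k^2$. For moments of order $m$, the dimension needed is $\Theta_m(k^m)$.
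\end{theorem}

Theorem~\ref{thm:main} below is the precise version. It has two parts.

The first is an upper bound. In place of the present mass of a set, we freeze the conditional expectation of an arbitrary statistic of the \emph{terminal} measure. For any starting measure, $N$ such statistics can be conserved exactly while at most $N$ directions remain. This is a short adaptation of known freezing arguments, and for the Gaussian measure and $m=2$ it recovers a theorem of Heilman and Tarter~\cite{HT22}.

The second, and our main contribution, is the matching lower bound. It does not depend on how the reduction is carried out, since the competing measure and sets need bear no relation to the original ones. Its Gaussian case determines the order of the sample complexity of exact \emph{noninteractive simulation}. In that problem two players see the two halves of $d$ independent pairs of $\rho$-correlated Gaussians, and each outputs one of $k$ labels without communicating. By~\cite{HT22}, the set of joint laws they can generate stops growing by $d=k^2-1$. We show that, for every $0<|\rho|<1$, it grows strictly with each additional sample up to $d=(1/9-o(1))k^2$. We know of no earlier lower bound that is superlinear in $k$.

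\paragraph{Remark.} We determine the order of the dimension and leave its leading constant open. Our examples are at a positive distance from all lower-dimensional laws, but this distance is very small. They do not give a quadratic lower bound for simulation with a fixed error.

\subsection{Related work}
The idea of steering stochastic localization so as to conserve a given integral appears in the work of Lee and Vempala~\cite{LV16} (see also the survey~\cite{KV25}). Eldan, Koehler and Zeitouni~\cite{EKZ20} used it to decompose Ising models into models of rank one, and their construction underlies the second stage of~\cite{CE22b}. Klartag~\cite{Kla18} decomposed the Gaussian measure into Gaussians of low rank by a related process. Section~\ref{sec:freeze} follows these works. The mixing bound of~\cite{CE22b} has since been improved in~\cite{Zha26,KV26}, and we do not address mixing times here.

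For two labels, Borell's theorem~\cite{Bor85} implies that one Gaussian pair suffices for noninteractive simulation. Computable bounds on the number of samples needed for approximate simulation were given in~\cite{GKS16} for two labels and in~\cite{DMN17,GKR17} for $k$ labels. Polynomial bounds were obtained recently in~\cite{Wan26}. Heilman and Tarter proved two exact statements: maximizers of noise stability among partitions into $k$ sets of given masses are $(k-1)$-dimensional~\cite{HT21}, and $k^2-1$ Gaussian pairs generate every law that can be generated at all~\cite[Corollary 1.10]{HT22}.

Hypercontractivity was used as an obstruction to simulation by Kamath and Anantharam~\cite{KA16}. That inequality does not depend on the dimension, and we use its case of equality instead. Subsection~\ref{sub:point} can be viewed as a large-deviation analogue of Carlen's characterization of the extremizers~\cite{Car91}, in the spirit of~\cite{BGL01}. The configuration in Section~\ref{sec:config} is a spherical tensegrity that is rigid in all dimensions, a notion going back to Connelly~\cite{Con82}. The difficulty specific to our problem is that about $k^m$ points have to be held in place with only $k$ labels per player.

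\subsection{Formal statement of the problem and results}
Throughout, we fix a time $T>0$ and integers $m,k\ge2$. We write $[k]=\{1,\dots,k\}$ and $\mu(f)=\int f\,d\mu$.

\paragraph{Strongly logconcave measures.} A probability measure on $\R^d$ is \emph{$\alpha$-strongly logconcave} if it has a density $e^{-V}$, where $V$ takes values in $\R\cup\{+\infty\}$ and $V(x)-\alpha|x|^2/2$ is convex. The standard Gaussian measure $\gamma_d$ and its truncations to convex bodies are $1$-strongly logconcave. Any other $\alpha>0$ reduces to $\alpha=1$ by rescaling space and $T$.

\paragraph{Models.} A \emph{$d$-dimensional model} consists of a $1$-strongly logconcave measure $\mu$ on $\R^d$ and Borel functions $f^p_a:\R^d\to[0,1]$, for $p\in[m]$ and $a\in[k]$, with $\sum_af^p_a=1$ for each $p$. We call $p$ a \emph{player} and $a$ a \emph{label}. The model is \emph{Gaussian} if $\mu=\gamma_d$. It is \emph{symmetric} if $f^p_a$ does not depend on $p$, and \emph{deterministic} if all the $f^p_a$ are indicators.

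\paragraph{Law of a model.} Let $\mu_T$ be the stochastic localization of $\mu$ at time $T$ (see Subsection~\ref{sub:SL}). The \emph{law} of the model is the probability distribution on $[k]^m$ given by
\begin{equation}\label{eq:law}
P(a_1,\dots,a_m)=\E\prod_{p=1}^m\mu_T(f^p_{a_p}).
\end{equation}
In other words, the players receive conditionally independent samples $X_1,\dots,X_m$ from $\mu_T$, and player $p$ outputs $a$ with probability $f^p_a(X_p)$. For a symmetric deterministic model, $P$ is the $m$-th moment tensor of the localized masses of a partition.

Let $\cL_d$ be the set of laws of $d$-dimensional models, and let $\cG_d\subseteq\cL_d$ be the set of laws of the Gaussian ones. Both increase with $d$, since one can append an independent Gaussian coordinate and ignore it.

\begin{theorem}\label{thm:main}
Let $T>0$ and $m,k\ge2$.
\begin{enumerate}
\item[(i)] For $N=k^m-1$ and all $n\ge N$, we have $\cL_n=\cL_N$ and $\cG_n=\cG_N$. The law of any symmetric model is the law of a symmetric model of dimension $\binom{k+m-1}{m}-1$.
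\item[(ii)] Let $q\ge2$ be an integer with $k\ge3q+17$. For every $d$ with $2\le d\le q^m$, there is a deterministic Gaussian model of dimension $d$ whose law is not in the closure of $\cL_{d-1}$. If $k\ge m(3q+16)+1$, this model can also be taken to be symmetric.
\end{enumerate}
\end{theorem}

In a Gaussian model the $X_p$ are standard Gaussian vectors with pairwise correlation $\rho=T/(1+T)$; see Eq.~\eqref{eq:gauss}. For two players, the sign of $\rho$ is reversed by replacing $X_2$ with $-X_2$. This gives the following.

\begin{corollary}
Let $0<|\rho|<1$ and $k\ge23$. Let $d(k,\rho)$ be the least $d$ such that every law on $[k]^2$ that two players can generate from finitely many $\rho$-correlated Gaussian pairs and private randomness can be so generated from $d$ pairs. Then
\[
\Big\lfloor\frac{k-17}{3}\Big\rfloor^2\le d(k,\rho)\le k^2-1 .
\]
\end{corollary}

\section{Preliminaries}
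We collect the standard facts that we use, and define the finite objects behind the lower bound.

\subsection{Strong logconcavity}
If $\nu$ is $\alpha$-strongly logconcave, then the Brascamp--Lieb inequality~\cite{BL76} gives
\begin{equation}\label{eq:BL}
\Cov(\nu)\preceq\alpha^{-1}\Id .
\end{equation}
Every orthogonal projection of such a measure onto a subspace is $\alpha$-strongly logconcave on that subspace~\cite[Theorem 3.8]{SW14}. By the definition, so is its image under an invertible linear contraction. We also use the Gaussian Poincar\'e inequality $\E|\varphi(g)-\E\varphi(g)|^2\le\E|\varphi'(g)|^2$, for $g\sim\Nor(0,1)$ and smooth Lipschitz $\varphi:\R\to\R^N$.

\subsection{Background on stochastic localization}\label{sub:SL}
Let $\mu$ be a probability measure on $\R^n$. For $c\in\R^n$ and $B\succeq0$, put
\[
Z(c,B)=\int e^{\ip cx-\frac12\ip{Bx}x}\mu(dx),\qquad
\mu^{c,B}(dx)=\frac{e^{\ip cx-\frac12\ip{Bx}x}}{Z(c,B)}\,\mu(dx),
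\]
the latter when $Z(c,B)<\infty$. We abbreviate $Z(c)=Z(c,T\Id)$, which is always finite, and $\mu^c=\mu^{c,T\Id}$. At time $T$, stochastic localization with the identity control matrix has the law of
\[
\mu_T=\mu^{c_T},\qquad c_T=TX+\sqrt T\,\xi,
\]
where $X\sim\mu$ and $\xi\sim\gamma_n$ are independent~\cite[Theorem 2]{EM22}. The reader may take this as the definition of $\mu_T$. Expanding the square in the Gaussian density shows that
\begin{equation}\label{eq:density}
c_T\text{ has density }Z(\cdot)\text{ with respect to }\Nor(0,T\Id).
\end{equation}
If $\mu=\gamma_n$, then $c_T\sim\Nor(0,T(1+T)\Id)$ and $\mu_T=\Nor\big(\frac{c_T}{1+T},\frac{\Id}{1+T}\big)$. Conditionally independent samples from $\mu_T$ can then be written as
\begin{equation}\label{eq:gauss}
X_p=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_p,\qquad \rho:=\frac T{1+T},
\end{equation}
with independent standard Gaussian vectors $\xi_0,\dots,\xi_m$.

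\subsection{Definitions regarding configurations}
\paragraph{Configuration.} A \emph{configuration} in $\R^d$ is a finite set $W$ of unit vectors together with, for each player, a family of pairwise disjoint nonempty subsets of $W$. These are the \emph{classes} owned by that player. A subset owned by two players counts as two classes. We require every point of $W$ to lie in classes of at least two players.

\paragraph{Rate.} A tuple of classes $(A_1,\dots,A_s)$, with $s\ge1$, is \emph{admissible} if their owners are distinct. Its \emph{rate} is
\[
J(A_1,\dots,A_s)=sT-\frac{T^2}{1+sT}\,\max_{w_j\in A_j}|w_1+\dots+w_s|^2 .
\]
Write $h(A,A')=\max\{\ip w{w'}:w\in A,\ w'\in A'\}$. We need three special cases:
\begin{align}
J(A)&=\rho,\label{eq:J1}\\
J(A_1,\dots,A_s)&=\frac{sT}{1+sT}\qquad\text{if }A_1\cap\dots\cap A_s\ne\emptyset,\label{eq:Js}\\
J(A,A')&=2T-\frac{2T^2}{1+2T}\big(1+h(A,A')\big).\label{eq:J2}
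\end{align}

\paragraph{Realization.} A \emph{realization} of the configuration in $\R^n$ is a map $w\mapsto\bar w$ from $W$ to the unit sphere of $\R^n$ such that
\begin{equation}\label{eq:real}
\ip{\bar w}{\bar w'}\le h(A,A')\qquad\text{whenever $(A,A')$ is admissible, $w\in A$ and $w'\in A'$.}
\end{equation}

\section{Proof of the main theorem}
The upper bound rests on the following lemma, which requires no convexity. The measure $\nu$ in it plays the role of the measure at the end of the second stage in~\cite{CE22b}, and $S$ is the part of the localization that is left for the third stage.

\begin{lemma}\label{lem:freeze}
Let $\mu$ be a probability measure on $\R^n$, and let $\Phi:\R^n\to\R^N$ be Borel with $\E|\Phi(c_T)|<\infty$. There is a random pair $(c,S)$, with $0\preceq S\preceq T\Id$ and $\rank S\le N$, such that $\nu=\mu^{c,T\Id-S}$ is almost surely well defined and the following holds. Given $(c,S)$, draw $X\sim\nu$ and $\xi\sim\gamma_n$ independently, and put $c'=c+SX+S^{1/2}\xi$. Then $\E\nu=\mu$, the vector $c'$ has the law of $c_T$, and
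\begin{equation}\label{eq:frozen}
\E[\Phi(c')\mid c,S]=\E\Phi(c_T)\qquad\text{almost surely.}
\end{equation}
\end{lemma}

The lower bound is proved in three steps.
\begin{enumerate}
\item Place a configuration far from the origin in Gaussian space, so that its rates become the exponents of the probabilities of rare outputs.
\item Show that any models with these exponents contain a realization of the configuration.
\item Construct a configuration with few classes that has no realization in low dimension.
\end{enumerate}
For the first step, take a configuration in $\R^d$ and a unit vector $\theta_0$. For a class $A$ owned by player $p$, and for $t>0$, define
\[
E_{A,t}=\bigcup_{w\in A}\big\{x\in\R^d:\ |x-\sqrt\rho\,t\,w-3p\,\theta_0|\le1\big\}.
\]
For large $t$, the balls that correspond to distinct pairs $(p,w)$ are disjoint. Hence the sets $E_{A,t}$ are pairwise disjoint, even for classes with different owners.

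\begin{lemma}\label{lem:rates}
For $\mu=\gamma_d$ and every admissible tuple,
\[
\lim_{t\to\infty}-\frac2{t^2}\log\E\prod_{j=1}^s\mu_T(E_{A_j,t})=J(A_1,\dots,A_s).
\]
\end{lemma}

The second step is a converse, in which both the measure and the functions are unknown.

\begin{lemma}\label{lem:rigid}
Fix a configuration and $n\ge1$. For each $t$ in a sequence tending to infinity, let $\mu^{(t)}$ be a $1$-strongly logconcave measure on $\R^n$, and let $f_{A,t}:\R^n\to[0,1]$ be Borel functions indexed by the classes. Suppose that for every admissible tuple,
\begin{equation}\label{eq:hyp}
\lim_{t\to\infty}-\frac2{t^2}\log\E\prod_{j=1}^s\mu^{(t)}_T(f_{A_j,t})=J(A_1,\dots,A_s).
\end{equation}
Then the configuration has a realization in $\R^n$.
\end{lemma}

The third step is purely geometric.

\begin{lemma}\label{lem:config}
For $m,q\ge2$ and $1\le d\le q^m$, there is a configuration in $\R^d$, with at most $3q+16$ classes per player, that has no realization in $\R^n$ for $n<d$.
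\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Take an $n$-dimensional model with law $P$. Apply Lemma~\ref{lem:freeze} with the coordinates of $\Phi(c)$ equal to $\prod_p\mu^c(f^p_{a_p})$, where $(a_1,\dots,a_m)$ runs over all tuples but one. Thus $N=k^m-1$. Fix one value of $(c,S)$ for which $\nu$ is well defined and Eq.~\eqref{eq:frozen} holds. The products sum to $1$ over all tuples, so
\begin{equation}\label{eq:piece}
\E\Big[\prod_p\mu^{c'}(f^p_{a_p})\ \Big|\ c,S\Big]=P(a_1,\dots,a_m)
\end{equation}
for every tuple, including the omitted one.

Let $V$ be the range of $S$, let $L=(S/T)^{1/2}$, and let $\omega$ be the law of $LX$ for $X\sim\nu$. The measure $\nu$ is $1$-strongly logconcave, and $L$ is the projection onto $V$ followed by an invertible contraction of $V$. Hence $\omega$ is $1$-strongly logconcave on $V$. Using a regular conditional distribution, set $g^p_a(v)=\E[f^p_a(X)\mid LX=v]$. Then $(\omega,g)$ is a model of dimension $\rank S\le N$. (If $V=\{0\}$, the $g^p_a$ are constants.)

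We have $c'-c=Lc''$, where $c''=T\,LX+\sqrt T\,\mathrm{Proj}_V\xi$. This $c''$ is the tilt of the stochastic localization of $\omega$ at time $T$. Moreover,
\[
\mu^{c'}(dx)\ \propto\ e^{\ip{c'-c}x-\frac12\ip{Sx}x}\,\nu(dx)=e^{\ip{c''}{Lx}-\frac T2|Lx|^2}\,\nu(dx).
\]
The weight depends on $x$ only through $Lx$, so $\mu^{c'}(f^p_a)=\omega^{c''}(g^p_a)$. By Eq.~\eqref{eq:piece}, the model $(\omega,g)$ has law $P$, and $P\in\cL_N$.

If the original model is symmetric, then so is $(\omega,g)$. In that case $\Phi$ needs one coordinate for each multiset of $m$ labels but one, which gives $N=\binom{k+m-1}m-1$.

If $\mu=\gamma_n$, then $\omega$ is Gaussian, with covariance eigenvalues $\sigma_i^2\in(0,1]$. Consider $m$ conditionally independent samples from $\omega_T$, centered and standardized in an eigenbasis. Different coordinates are independent, and in coordinate $i$ the samples are jointly Gaussian with pairwise correlation $\rho_i=T\sigma_i^2/(1+T\sigma_i^2)\le\rho$. From the vectors in Eq.~\eqref{eq:gauss}, the players obtain this joint law by forming
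$\sqrt{\rho_i/\rho}\,X_{p,i}+\sqrt{1-\rho_i/\rho}\,\eta_{p,i}$
with independent standard Gaussians $\eta_{p,i}$. Undoing the standardization and averaging $g^p_a$ over $\eta_p$ gives a Gaussian model with law $P$. Hence $P\in\cG_N$.

\medskip\noindent\emph{Part (ii).} Take the configuration of Lemma~\ref{lem:config}, and let $t$ be large. Player $p$ partitions $\R^d$ into the sets $E_{A,t}$ for the classes $A$ that it owns, and the complement of their union. This uses at most $3q+17$ labels. In the symmetric version, all players use the partition into the sets $E_{A,t}$ for all classes $A$, and the complement of their union. This uses at most $m(3q+16)+1$ labels. Unused labels get the empty set. Let $P_t$ be the law of the resulting Gaussian model.

In both versions, the expectation in Lemma~\ref{lem:rates} is a positive marginal probability of $P_t$. It is the probability that, for each $j$, the owner of $A_j$ outputs the label of $A_j$.

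Suppose that $P_t$ lies in the closure of $\cL_{d-1}$ for a sequence $t\to\infty$. For each such $t$, choose a $(d-1)$-dimensional model that matches these finitely many probabilities to within a factor of $2$. Let $\mu^{(t)}$ be its measure, and let $f_{A,t}$ be its function for the owner of $A$ and the label of $A$. By Lemma~\ref{lem:rates}, these satisfy Eq.~\eqref{eq:hyp}. Lemma~\ref{lem:rigid} yields a realization in $\R^{d-1}$, contradicting Lemma~\ref{lem:config}. Thus $P_t$ is outside the closure of $\cL_{d-1}$ for all large $t$.
\end{proof}

\paragraph{Overview of the remaining sections.} Section~\ref{sec:freeze} contains the proof of Lemma~\ref{lem:freeze}. Section~\ref{sec:rare} treats Lemmas~\ref{lem:rates} and~\ref{lem:rigid}, and Section~\ref{sec:config} treats Lemma~\ref{lem:config}. The three sections are independent of each other.

\section{Exact conservation of terminal statistics}\label{sec:freeze}
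We first decompose the Gaussian reference measure in Eq.~\eqref{eq:density}, and then change the measure.

\subsection{Decomposition of the reference measure}
The following construction is a discrete-time version of the one in~\cite{EKZ20}. Write $\Gamma=\Nor(0,T\Id)$.

\begin{lemma}\label{lem:needle}
Let $H\in L^1(\Gamma;\R^N)$ be Borel. There is a probability measure $\pi$ on pairs $(c,S)$, with $c\in\R^n$ and $0\preceq S\preceq T\Id$, such that
\begin{equation}\label{eq:mix}
\int\Nor(c,S)\,d\pi=\Gamma,
\end{equation}
and such that $\rank S\le N$ and $\Nor(c,S)(H)=\Gamma(H)$ hold $\pi$-almost surely.
\end{lemma}

\begin{proof}
If $n\le N$, take the point mass at $(0,T\Id)$. Assume $n>N$, and let $\Pi$ be the set of all $\pi$ that satisfy Eq.~\eqref{eq:mix}. It is tight, because $\int|c|^2d\pi\le nT$ on $\Pi$. It is weakly closed, because $(c,S)\mapsto\Nor(c,S)(\varphi)$ is bounded and continuous whenever $\varphi$ is. So $\Pi$ is compact. Define
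\[
D_H(\pi)=\int\Big(\big|\Nor(c,S)(H)-\Gamma(H)\big|+\lambda_{N+1}(S)\Big)\,d\pi,
\]
where $\lambda_{N+1}$ is the $(N+1)$-th largest eigenvalue. We need a zero of $D_H$ in $\Pi$.

If $H$ is smooth and compactly supported, then $D_H$ is continuous. By Eq.~\eqref{eq:mix}, $|D_H-D_{H'}|\le2\|H-H'\|_{L^1(\Gamma)}$ on $\Pi$. Hence $D_H$ is continuous for every $H\in L^1(\Gamma)$, and it suffices to prove that $\inf_\Pi D_H=0$ for smooth compactly supported $H$.

For such $H$, put $u(c,S)=\Nor(c,S)(H)$. There is a constant $M$ with $|\partial_\theta^2u|\le M$ for all unit vectors $\theta$, where derivatives are taken in $c$. Fix $\delta>0$ and start a Markov chain at $(c_0,S_0)=(0,T\Id)$. The chain stops once $\lambda_{N+1}(S_j)<\delta$. Before that, the eigenvectors of $S_j$ with eigenvalue at least $\delta$ span a space of dimension at least $N+1$. The vectors $\theta$ in this space with $\partial_\theta u(c_j,S_j)=0$ form a nonzero subspace. Choose a unit vector $\theta$ in it measurably, say by normalizing the first nonzero projection of a standard basis vector. Set
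\[
c_{j+1}=c_j+\sqrt\delta\,g_j\theta,\qquad S_{j+1}=S_j-\delta\,\theta\theta^\top\succeq0,
\]
where $g_j$ is a fresh standard Gaussian. The trace drops by $\delta$ at each step, so the chain stops within $nT/\delta$ steps.

The average of $\Nor(c_{j+1},S_{j+1})$ over $g_j$ is $\Nor(c_j,S_j)$. Therefore the law $\pi_\delta$ of the final state belongs to $\Pi$, and $u(c_j,S_j)$ is a martingale. Conditionally on the past, the function $\varphi(g)=u(c_j+\sqrt\delta\,g\theta,S_{j+1})$ satisfies
\[
\E\varphi'(g_j)=\sqrt\delta\,\partial_\theta u(c_j,S_j)=0,\qquad|\varphi''|\le\delta M .
\]
Two applications of the Poincar\'e inequality give $\E|\varphi-\E\varphi|^2\le\E|\varphi'|^2\le\delta^2M^2$. Summing over the steps, we obtain $D_H(\pi_\delta)\le M\sqrt{nT\delta}+\delta$, which tends to $0$ with $\delta$.
\end{proof}

\subsection{Change of measure: Proof of Lemma~\ref{lem:freeze}}
\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
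By Eq.~\eqref{eq:density}, the function $H=Z\cdot(\Phi-\E\Phi(c_T))$ is $\Gamma$-integrable with mean zero. Let $\pi$ be given by Lemma~\ref{lem:needle}, and write $B=T\Id-S$. For every $x\in\R^n$ we have the identity of measures
\begin{equation}\label{eq:shift}
e^{\ip{c'}x-\frac T2|x|^2}\,\Nor(c,S)(dc')=e^{\ip cx-\frac12\ip{Bx}x}\,\Nor(c+Sx,S)(dc').
\end{equation}
Taking total masses and using Eq.~\eqref{eq:mix}, we get $\int e^{\ip cx-\frac12\ip{Bx}x}d\pi=1$ for every $x$. Hence $Z(c,B)\,d\pi$ is a probability measure. We take it as the law of $(c,S)$. Then $Z(c,B)<\infty$ almost surely, and the same identity gives $\E\nu=\mu$.

Integrating Eq.~\eqref{eq:shift} against $\mu(dx)$ shows that the conditional law of $c'=c+SX+S^{1/2}\xi$ is
\[
\frac{Z(c')}{Z(c,B)}\,\Nor(c,S)(dc').
\]
Its unconditional law is therefore $Z\,d\Gamma$, the law of $c_T$. Finally,
\[
\E[\Phi(c')\mid c,S]-\E\Phi(c_T)=\frac{\Nor(c,S)(H)}{Z(c,B)}=0\qquad\text{almost surely.}\qedhere
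\]
\end{proof}

\section{Rare outputs determine a realization}\label{sec:rare}
We compute the exponents in the Gaussian model, and then prove the converse, Lemma~\ref{lem:rigid}.

\subsection{Exponents in the Gaussian model}
\begin{proof}[Proof of Lemma~\ref{lem:rates}]
By Eq.~\eqref{eq:gauss}, the vector $(X_1,\dots,X_s)$ has a density proportional to $e^{-Q/2}$, where
\[
Q(x_1,\dots,x_s)=(1+T)\Big(\sum_j|x_j|^2-\frac T{1+sT}\Big|\sum_jx_j\Big|^2\Big).
\]
The expectation in the lemma is the probability that $X_j\in E_{A_j,t}$ for all $j$. This event is a finite union of products of unit balls, one for each choice of points $w_j\in A_j$. Since $(1+T)\rho=T$, on such a product we have
\[
Q=t^2\Big(sT-\frac{T^2}{1+sT}\Big|\sum_jw_j\Big|^2\Big)+O(t).
\]
The volume of the product does not depend on $t$, and the lemma follows.
\end{proof}

\subsection{A variational formula for general models}\label{sub:var}
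For the rest of this section we work under the assumptions of Lemma~\ref{lem:rigid}. We suppress $t$ from the notation and write $\mu=\mu^{(t)}$ and $f_A=f_{A,t}$. The symbol $o(1)$ refers to $t\to\infty$ with $n$, $T$ and the configuration fixed. We take $t>1$ large enough that $\mu(f_A)>0$ for all $A$, which is possible by Eq.~\eqref{eq:hyp}.

By Eq.~\eqref{eq:density}, the vector $c_T$ has a Lebesgue density proportional to $e^{-U}$, where $U(c)=\frac{|c|^2}{2T}-\log Z(c)$. The measure $\mu^c$ is $(1+T)$-strongly logconcave, and $\nabla^2\log Z(c)=\Cov(\mu^c)$. Thus Eq.~\eqref{eq:BL} gives
\begin{equation}\label{eq:hess}
\frac{\Id}{T(1+T)}\preceq\nabla^2U\preceq\frac\Id T,\qquad
\nabla_c^2\log\mu^c(f_A)=\Cov\Big(\frac{f_A\,\mu^c}{\mu^c(f_A)}\Big)-\Cov(\mu^c)\succeq-\frac\Id{1+T}.
\end{equation}
Let $c_*$ be the minimizer of $U$, and put $c(y)=c_*+t\sqrt{T(1+T)}\,y$. Define smooth functions on $\R^n$ by
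\[
G(y)=\frac2{t^2}\big(U(c(y))-U(c_*)\big)-|y|^2,\qquad
\Psi_A(y)=-\frac2{Tt^2}\log\mu^{c(y)}(f_A).
\]
The function $G$ vanishes when $\mu=\gamma_n$. In general, Eq.~\eqref{eq:hess} and $f_A\le1$ imply
\begin{equation}\label{eq:props}
G\text{ is convex},\quad\nabla^2G\preceq2T\Id,\quad0\le G(y)\le T|y|^2,\qquad
\Psi_A\ge0,\quad\nabla^2\Psi_A\preceq2\Id .
\end{equation}

\begin{lemma}\label{lem:laplace}
For every admissible tuple,
\[
\min_{y\in\R^n}\Big\{|y|^2+G(y)+T\sum_{j=1}^s\Psi_{A_j}(y)\Big\}=J(A_1,\dots,A_s)+o(1).
\]
\end{lemma}

\begin{proof}
Let $R(y)$ be the expression in braces and let $R_*$ be its minimum. The minimum is attained because $R(y)\ge|y|^2$. A change of variables gives
\[
\E\prod_j\mu_T(f_{A_j})=\frac{\int e^{-t^2R(y)/2}\,dy}{\int e^{-t^2(|y|^2+G(y))/2}\,dy}.
\]
Put $\Lambda=1+(m+1)T$. By Eq.~\eqref{eq:props}, we have $R(y)\le R_*+\Lambda|y-y_*|^2$ for a minimizer $y_*$. We also have $t^2R(y)\ge(t^2-1)R_*+|y|^2$. Therefore
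\[
\Big(\frac{2\pi}{\Lambda t^2}\Big)^{n/2}e^{-t^2R_*/2}\le\int e^{-t^2R(y)/2}\,dy\le(2\pi)^{n/2}e^{-(t^2-1)R_*/2}.
\]
The denominator obeys the same bounds with $0$ in place of $R_*$. Hence
\[
(1-t^{-2})R_*-\frac{n\log(\Lambda t^2)}{t^2}\le-\frac2{t^2}\log\E\prod_j\mu_T(f_{A_j})\le R_*+\frac{n\log(\Lambda t^2)}{t^2},
\]
and Eq.~\eqref{eq:hyp} completes the proof.
\end{proof}

\subsection{Locating a point of the configuration}\label{sub:point}
Given the individual rates~\eqref{eq:J1}, the joint rate~\eqref{eq:Js} is the smallest one possible. The next lemma shows what this equality forces. The classes through a point $w$ must share a location $z_w$, and the measure must look Gaussian in that direction.

\begin{lemma}\label{lem:point}
For each $w\in W$ there is a vector $z_w\in\R^n$, depending on $t$, such that
\begin{enumerate}
\item[(a)] $|z_w|=1+o(1)$;
\item[(b)] $G\big(\frac{2T}{1+2T}z_w\big)=o(1)$;
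\item[(c)] for every class $A\ni w$, we have $\Psi_A(y')\le|y'-z_w|^2+o(1)$, uniformly for $y'$ in bounded sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_s$ be all the classes that contain $w$. They form an admissible tuple with $s\ge2$. Let $y$ be a minimizer in Lemma~\ref{lem:laplace} for this tuple. By Eq.~\eqref{eq:Js},
\begin{equation}\label{eq:min}
|y|^2+G(y)+T\sum_j\Psi_{A_j}(y)=\frac{sT}{1+sT}+o(1).
\end{equation}
In particular, $|y|\le1$ for large $t$. Set
\[
z=z_w=\frac{1+sT}{sT}\,y,\qquad x_j=y-\frac12\nabla\Psi_{A_j}(y),\qquad\beta_j=\Psi_{A_j}(y)-|y-x_j|^2 .
\]
Since $\nabla^2\Psi_{A_j}\preceq2\Id$, Taylor's formula at $y$ gives
\begin{equation}\label{eq:parab}
\Psi_{A_j}(y')\le|y'-x_j|^2+\beta_j\qquad\text{for all }y'\in\R^n.
\end{equation}
Taking $y'=x_j$ shows that $\beta_j\ge0$.

Let $\lambda=\frac{1+sT}{s(1+T)}$, so that $\frac1s<\lambda<1$ and $\lambda\frac{sT}{1+sT}=\rho$. For all $x\in\R^n$,
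\[
|\lambda y|^2+T|\lambda y-x|^2=\lambda\big(|y|^2+sT|y-x|^2\big)-T(s\lambda-1)|x-z|^2,
\]
as one checks by comparing the coefficients of $|x|^2$, $\ip xy$ and $|y|^2$. We now apply Lemma~\ref{lem:laplace} to the single class $A_j$, with $\lambda y$ as a test point. By Eqs.~\eqref{eq:J1} and~\eqref{eq:parab},
\begin{align*}
\rho-o(1)&\le|\lambda y|^2+G(\lambda y)+T|\lambda y-x_j|^2+T\beta_j\\
&=\lambda\big(|y|^2+G(y)+sT\Psi_{A_j}(y)\big)-\big(\lambda G(y)-G(\lambda y)\big)-T(s\lambda-1)\big(|x_j-z|^2+\beta_j\big).
\end{align*}
Average over $j$. By Eq.~\eqref{eq:min}, the first term on the right averages to $\rho+o(1)$. The two subtracted terms are nonnegative, the first because $G$ is convex with $G(0)=0$. It follows that
\begin{equation}\label{eq:defects}
\lambda G(y)-G(\lambda y)=o(1),\qquad x_j=z+o(1),\qquad\beta_j=o(1)\qquad(j\in[s]).
\end{equation}
Together with Eq.~\eqref{eq:parab}, this proves (c).

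Next, the function $\kappa(\tau)=\tau G(y)-G(\tau y)$ is concave and nonnegative on $[0,1]$. Thus $\kappa(\lambda)\ge(1-\lambda)\kappa(\tau)$ for $0<\tau<\lambda$. By Eq.~\eqref{eq:props} and $|y|\le1$,
\[
G(y)=\frac{\kappa(\tau)+G(\tau y)}\tau\le\frac{\kappa(\lambda)}{(1-\lambda)\tau}+T\tau .
\]
Letting $t\to\infty$ and then $\tau\to0$ gives $G(y)=o(1)$. Since $s\ge2$, the point $\frac{2T}{1+2T}z$ lies on the segment from $0$ to $y$, and (b) follows by convexity.

Finally, substitute $G(y)=o(1)$ and Eq.~\eqref{eq:defects} into Eq.~\eqref{eq:min}. We obtain
\[
\frac{sT}{1+sT}+o(1)=|y|^2+sT|y-z|^2=\frac{sT}{1+sT}\,|z|^2,
\]
which is (a).
\end{proof}

\subsection{Inner product bound: Proof of Lemma~\ref{lem:rigid}}
\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
By Lemma~\ref{lem:point}(a), we may pass to a subsequence along which each $z_w$ converges to a unit vector $\bar w\in\R^n$. Let $(A,A')$ be admissible, let $w\in A$ and $w'\in A'$, and put
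\[
y=\frac T{1+2T}\,(z_w+z_{w'}).
\]
This is the midpoint of the two points in Lemma~\ref{lem:point}(b), so $G(y)=o(1)$ by convexity. Use $y$ as a test point in Lemma~\ref{lem:laplace}. By Lemma~\ref{lem:point}(c),
\[
J(A,A')\le|y|^2+T|y-z_w|^2+T|y-z_{w'}|^2+o(1)=2T-\frac{2T^2}{1+2T}\big(1+\ip{\bar w}{\bar w'}\big)+o(1).
\]
Comparing with Eq.~\eqref{eq:J2} gives $\ip{\bar w}{\bar w'}\le h(A,A')$. Thus $w\mapsto\bar w$ is a realization.
\end{proof}

\section{A rigid configuration with few classes}\label{sec:config}
It remains to prove Lemma~\ref{lem:config}. We hide a regular simplex with vertices indexed by $[q]^m$ inside a configuration in which each player knows one coordinate of the index. There are three copies of the simplex. In the first two, the coordinates are distributed differently among the players, and this forces distinct vertices to make obtuse angles. The third copy forces the first two to coincide.

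\subsection{Construction}
Indices of players are read modulo $m$. Let $H$ be the orthogonal sum of $2m$ planes $F_1,F_1',\dots,F_m,F_m'$, and choose an orthonormal basis in each plane. We call these basis vectors and their negatives \emph{anchors}. For each of the eight anchors $b$ in $F_p\oplus F'_p$, the singleton $\{b\}$ is a class of player $p$ and also a class of player $p+1$. Each player thus owns $16$ singletons.

If $d\le4m$, the configuration consists of $d$ antipodal pairs of anchors, with their singleton classes, inside their span.

Suppose that $d>4m$, and put $r=d-4m$. Choose $\Omega\subseteq[q]^m$ with $|\Omega|=r+1$. Let $(u_I)_{I\in\Omega}$ be the vertices of a regular simplex in $\R^r$, so that $|u_I|=1$ and $\ip{u_I}{u_K}=-1/r$ for $I\ne K$. For each $p$, choose $q$ distinct unit vectors $e_{p,1},\dots,e_{p,q}\in F_p$, and likewise $e'_{p,1},\dots,e'_{p,q}\in F'_p$. Take $\varepsilon>0$ so small that
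\begin{equation}\label{eq:eps}
\ip{e_{p,i}}{e_{p,j}}\le1-2\varepsilon^2\quad\text{and}\quad\ip{e'_{p,i}}{e'_{p,j}}\le1-2\varepsilon^2\qquad\text{for all $p$ and }i\ne j .
\end{equation}
For $I\in\Omega$, write $e_I=\sum_pe_{p,I_p}$ and $e'_I=\sum_pe'_{p,I_p}$. Define unit vectors in $H\oplus\R^r=\R^d$ by
\[
x_I=\frac{e_I+\varepsilon u_I}{\sqrt{m+\varepsilon^2}},\qquad
y_I=\frac{e'_I+\varepsilon u_I}{\sqrt{m+\varepsilon^2}},\qquad
z_I=\frac{e_I+e'_I-\varepsilon u_I}{\sqrt{2m+\varepsilon^2}} .
\]
The set $W$ consists of these vectors and the anchors, all of which are distinct. Besides the singletons, the classes are the nonempty sets among the following, for $p\in[m]$ and $i\in[q]$:
\begin{align*}
\mathsf X_{p,i}&=\{x_I:I_p=i\},&&\text{owned by player }p,\\
\mathsf Y_{p,i}&=\{y_I:I_p=i\},&&\text{owned by player }p+1,\\
\mathsf Z_{p,i}&=\{z_I:I_p=i\},&&\text{owned by player }p.
\end{align*}
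Each player owns at most $3q+16$ classes, and they are pairwise disjoint. Each anchor lies in classes of two players, and every other point lies in classes of all $m$ players. So this is a configuration.

\subsection{Rigidity: Proof of Lemma~\ref{lem:config}}
\begin{proof}[Proof of Lemma~\ref{lem:config}]
Let $w\mapsto\bar w$ be a realization in $\R^n$. We show that $n\ge d$.

\paragraph{Step 1: the anchors.} Let $b$ be an anchor. Since $\{b\}$ has two owners, it can be paired admissibly with any class. Pairing it with $\{-b\}$ in Eq.~\eqref{eq:real} gives $\overline{-b}=-\bar b$. Now suppose that $w$ lies in a class $A$ on which $\ip\cdot b$ is constant. Pairing $A$ with $\{b\}$ and with $\{-b\}$ gives
\begin{equation}\label{eq:pin}
\ip{\bar w}{\bar b}=\ip wb .
\end{equation}
Such a class exists for every $w\in W$ and every anchor $b\in F_p\oplus F'_p$. It is $\{w\}$ if $w$ is an anchor, and it is $\mathsf X_{p,I_p}$, $\mathsf Y_{p,I_p}$ or $\mathsf Z_{p,I_p}$ if $w$ is $x_I$, $y_I$ or $z_I$.

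In particular, the realization preserves all inner products between anchors. This settles the case $d\le4m$. If $d>4m$, we may identify the span of the vectors $\bar b$ with $H$. By Eq.~\eqref{eq:pin}, $\bar w$ and $w$ have the same component in $H$. Both are unit vectors, so there are unit vectors $v_I,v'_I,v''_I\in H^\perp\subseteq\R^n$ with
\[
\bar x_I=\frac{e_I+\varepsilon v_I}{\sqrt{m+\varepsilon^2}},\qquad
\bar y_I=\frac{e'_I+\varepsilon v'_I}{\sqrt{m+\varepsilon^2}},\qquad
\bar z_I=\frac{e_I+e'_I-\varepsilon v''_I}{\sqrt{2m+\varepsilon^2}} .
\]

\paragraph{Step 2: the three copies agree.} For $I,K\in\Omega$, we have
\[
\ip{e_I+\varepsilon u_I}{e_K+e'_K-\varepsilon u_K}=\ip{e_I}{e_K}-\varepsilon^2\ip{u_I}{u_K}\le m-\varepsilon^2 .
\]
Indeed, equality holds for $I=K$, and for $I\ne K$ Eq.~\eqref{eq:eps} gives $\ip{e_I}{e_K}\le m-2\varepsilon^2$. Apply Eq.~\eqref{eq:real} to $x_I\in\mathsf X_{1,I_1}$ and $z_I\in\mathsf Z_{2,I_2}$, whose owners are players $1$ and $2$. We get
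\[
m-\varepsilon^2\ip{v_I}{v''_I}\le m-\varepsilon^2,
\]
and hence $v_I=v''_I$. The same argument for $y_I\in\mathsf Y_{1,I_1}$ and $z_I\in\mathsf Z_{1,I_1}$, whose owners are players $2$ and $1$, gives $v'_I=v''_I$.

\paragraph{Step 3: the simplex.} Let $I\ne K$, and choose $p$ with $I_p\ne K_p$. The classes $\mathsf X_{p,I_p}$ and $\mathsf Y_{p,K_p}$ are owned by players $p$ and $p+1$. No index in $\Omega$ occurs in both, so every inner product between them equals $-\varepsilon^2/(r(m+\varepsilon^2))$. By Eq.~\eqref{eq:real} and Step 2,
\[
\ip{v_I}{v_K}=\ip{v_I}{v'_K}\le-\frac1r .
\]
It follows that
\[
0\le\Big|\sum_{I\in\Omega}v_I\Big|^2\le(r+1)-(r+1)r\cdot\frac1r=0,
\]
so all these inequalities are equalities. Thus $(v_I)$ has the same Gram matrix as $(u_I)$, and it spans an $r$-dimensional subspace of $H^\perp$. We conclude that $n\ge4m+r=d$.
\end{proof}

\begin{thebibliography}{GKR17}
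\small

\bibitem[BGL01]{BGL01} S.~Bobkov, I.~Gentil and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80, 2001.

\bibitem[BL76]{BL76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

\bibitem[Bor85]{Bor85} C.~Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1985.

\bibitem[Car91]{Car91} E.~Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 101, 1991.

\bibitem[CE22a]{CE22a} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163.

\bibitem[CE22b]{CE22b} Y.~Chen and R.~Eldan. Hit-and-run mixing via localization schemes. arXiv:2212.00297.

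\bibitem[Con82]{Con82} R.~Connelly. Rigidity and energy. \emph{Invent. Math.} 66, 1982.

\bibitem[DMN17]{DMN17} A.~De, E.~Mossel and J.~Neeman. Non interactive simulation of correlated distributions is decidable. arXiv:1701.01485.

\bibitem[EKZ20]{EKZ20} R.~Eldan, F.~Koehler and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. arXiv:2007.08200.

\bibitem[Eld13]{Eld13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem[EM22]{EM22} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022.

\bibitem[GKR17]{GKR17} B.~Ghazi, P.~Kamath and P.~Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. arXiv:1708.03808.

\bibitem[GKS16]{GKS16} B.~Ghazi, P.~Kamath and M.~Sudan. Decidability of non-interactive simulation of joint distributions. arXiv:1607.04322.

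\bibitem[HT21]{HT21} S.~Heilman and A.~Tarter. Three candidate plurality is stablest for small correlations. arXiv:2011.05583.

\bibitem[HT22]{HT22} S.~Heilman and A.~Tarter. Dimension-free noninteractive simulation from Gaussian sources. arXiv:2202.09309.

\bibitem[KA16]{KA16} S.~Kamath and V.~Anantharam. On non-interactive simulation of joint distributions. \emph{IEEE Trans. Inform. Theory} 62, 2016.

\bibitem[Kla18]{Kla18} B.~Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. \emph{J. Geom. Anal.} 28, 2018.

\bibitem[KV25]{KV25} Y.~Kook and S.~Vempala. The localization method for high-dimensional inequalities. arXiv:2512.10848.

\bibitem[KV26]{KV26} Y.~Kook and S.~Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.

\bibitem[LV16]{LV16} Y.~T. Lee and S.~Vempala. Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. arXiv:1612.01507.

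\bibitem[SW14]{SW14} A.~Saumard and J.~Wellner. Log-concavity and strong log-concavity: a review. \emph{Stat. Surv.} 8, 2014.

\bibitem[Wan26]{Wan26} H.~Wang. Polynomial sample complexity of noninteractive simulation over finite alphabets. arXiv:2611.11974.

\bibitem[Zha26]{Zha26} R.~Zhang. Hit-and-run mixes as fast as the ball walk. arXiv:2608.13487.

\end{thebibliography}
\end{document}
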